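# The price of improving on PCA at the High Dimension, Low Sample Size boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

When the sample size $n$ is fixed, the dimension $d$ grows and the leading eigenvalues are of order $d$, the angles between the sample and population principal component spaces have a random limit, found by Jung, Sen and Marron. How much must be known about the eigenvectors before another estimator can do better? We measure prior knowledge by the Haar measure $e^{-Rd}$ of the set of eigenvector matrices it allows. For mean zero data in the generalized spiked model of those authors, with a support condition on the leading scores, we find the smallest $R$ at which the error can be bounded by a prescribed monotone function of the limiting PCA error. The lower bound covers all estimators and all sets, needs neither Gaussian nor isotropic noise, and is matched by a construction. For a single Gaussian spike we also determine the attainable bounds on the limiting distribution, and the least mean error. In that case the limit law of PCA with any larger sample size can be reached at a finite $R$, while the law with a larger signal to noise ratio cannot. Also in that case, shrinkage toward fixed reference directions attains the least mean error for a given $R>0$ if and only if $n\le2$.

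*Keywords:* Principal component analysis, high dimension low sample size, spiked covariance model, lower bound, James–Stein shrinkage, canonical angles

## 1. Introduction

Principal component analysis (PCA) is routinely applied to High Dimension, Low Sample Size (HDLSS) data. Its behavior there is described by limits in which $d\to\infty$ with $n$ fixed ([1], [2], [3]). Suppose the data are Gaussian, the first population eigenvalue is $\sigma^2d$ and the others equal $\tau^2$. By [3], the first sample eigenvector $\hat u_1$ and its population counterpart $u_1$ satisfy

$$\sin^2\mathrm{Angle}(\hat u_1,u_1)\Longrightarrow\frac1{1+S},\qquad S=\frac{\sigma^2}{\tau^2}\chi^2_n. \tag{1}$$

Remark 1 of [3] suggests that $\hat u_1$ is hard to improve without further assumptions. How strong must an assumption be to deliver a given improvement of (1)? This is the question we answer.

Several particular assumptions are known to help. Sparsity is used in [4], and a non-Gaussian distribution of loadings in [5], where $n$ also grows. The James–Stein estimators of [6], [7], [8], [9] and [10] exploit reference directions that are correlated with the true ones. The estimators in [9] and [10] are asymptotically best within the span of the references and the leading sample eigenvectors. On the negative side, [11] and [12] show that certain alignments between sample and population eigenvectors cannot be estimated, and [13] bounds minimax rates for structured subspaces, up to constants, through metric entropy. These results do not determine which improvements of (1) are possible.

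To compare assumptions of all kinds, we count the eigenvector matrices they leave open. Such volume measurements are familiar from the study of superefficiency; see [14] for high dimensional tests. Let $\mu$ be the Haar probability measure on $O(d)$. A *prior set of rate* $R\in[0,\infty)$ is a sequence of Borel sets $A_d\subset O(d)$ with

$$\liminf_{d\to\infty}d^{-1}\log\mu(A_d)\ge-R.$$

For example, knowing the signs of all the loadings of $u_1$ gives rate $\log2$. Knowing that the sine of the angle from $u_1$ to a given direction is at most $e^{-R}$ gives rate $R$.

A *profile* is a nondecreasing function $g:[0,\infty)\to[1,\infty)$, and its *cost* is

$$C(g)=\frac12\int_0^\infty\Big(\frac1{1+s}-\frac1{s+g(s)}\Big)ds. \tag{2}$$

We show that the best errors available in the model above, on prior sets of rate $R$, are exactly $1/(S+g(S))$ with $C(g)\le R$. PCA has $g\equiv1$, and James–Stein shrinkage has a constant profile. The answer is a function rather than a number because the limit (1) is random: one set must serve for every value of $S$.

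The expression (2) has precedents in information theory. The integrated gain in mean squared error over a Gaussian signal is a relative entropy ([15]). The closest result is Theorem 5 of Bustin and Shamai [16], which finds the best code for a Gaussian channel under finitely many mean squared error constraints. Their formula contains the same product as our cost of a step profile. Our construction adapts the superposition codes of [17] and [18] to unknown scores.

The converse in [16] does not apply to the model of [3]. Here the noise may be discrete, dependent on the signal and far from isotropic, and a prior set may restrict the noise eigenvectors too. Our main technical result, Lemma 1, shows that none of these features can be exploited outside a superexponentially small set of eigenvector matrices.

Section 2 describes the single spike case. Section 3 treats several spikes under general distributional assumptions. Section 4 discusses the shape of the best prior sets.

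## 2. Range of attainable limits in the single spike model

Let the $n$ columns of $X$ be independent $N(0,U\Lambda U')$ vectors, where $\Lambda=\mathrm{diag}(\sigma^2d,\tau^2,\dots,\tau^2)$ and $U=[u_1,\dots,u_d]$ is unknown. Put $\kappa=\sigma^2/\tau^2$, and let $f$ be the density of $S=\kappa\chi_n^2$. The loss $L$ of an estimator is the squared sine of its angle to $u_1$. Estimators may depend on $\sigma$ and $\tau$.

A *target* is a nonincreasing, left-continuous function $h:(0,\infty)\to(0,1]$. By the quantile transform, every law on $(0,1]$ is the law of $h(S)$ for some target. The smallest profile with $1/(s+g(s))\le h(s)$ is

$$g_h(s)=\max\Big\{1,\ \sup_{0<t\le s}\big(1/h(t)-t\big)\Big\}.$$

We say that the law of $h(S)$ is *attainable at rate* $R$ if some estimator and some prior set of rate $R$ satisfy

$$\limsup_{d\to\infty}\sup_{U\in A_d}\mathsf P_U(L\ge t)\le\mathsf P(h(S)\ge t)\quad\text{for all }t.$$

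The least mean error is

$$\mathcal M(R)=\inf\ \limsup_{d\to\infty}\sup_{U\in A_d}\mathsf E_UL, \tag{3}$$

where the infimum is over estimators and prior sets of rate $R$.

**Theorem 1.** *In the Gaussian single spike model, with $n\ge1$ fixed, the following hold.*

*(i) The law of $h(S)$ is attainable at rate $R$ if and only if $R\ge C(g_h)$.*

*(ii) For every $N>n$, the law of $1/(1+\kappa\chi_N^2)$ is attainable at a finite rate. For every $\kappa'>\kappa$, the law of $1/(1+\kappa'\chi^2_n)$ is attainable at no finite rate.*

*(iii) For $R>0$,*

$$\mathcal M(R)=\mathsf E\Big[\frac{1_{\{S\le a\}}}{1+S}+\frac{1_{\{S>a\}}}{S+\gamma}\Big],\qquad\gamma=e^{2R}(1+a)-a.$$

*Here $a=0$ if $n\le2$. If $n\ge3$, then $a$ is the unique solution in $(0,\kappa(n-2))$ of*

$$f(a)=(a+\gamma)\int_a^\infty\frac{f(s)}{(s+\gamma)^2}\,ds. \tag{4}$$

*Up to null sets, the profile that jumps from $1$ to $\gamma$ at $a$ is the only minimizer of $\mathsf E(S+g(S))^{-1}$ subject to $C(g)\le R$.*

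*(iv) For fixed $\kappa$ and $R>0$, $n\kappa\mathcal M(R)\to e^{-2R}$ as $n\to\infty$.*

The theorem is derived in Appendix B from the results of the next section. The derivation needs only assumptions (c1) and (c2) below, with one spike whose score is Gaussian.

Figure 1 of [3] displays two ways to make the angle smaller: raising $n$ and raising $\sigma^2/\tau^2$. Part (ii) separates them. A prior set of finite rate can replace any fixed number of extra observations, but it cannot replace even a slight increase in $\sigma^2/\tau^2$.

On the boundary of a spherical cap of rate $R$, James–Stein shrinkage has limiting error $1/(S+e^{2R})$; see [7] and [9, Theorem 5]. This is the case $a=0$ of (iii). Thus a cap with James–Stein shrinkage is an optimal pair exactly when $n\le2$, with $\tau$ known if $n=1$. For large $n$ the gap is substantial. Indeed $n\kappa\,\mathsf E(S+e^{2R})^{-1}\to1$, so shrinkage gains nothing to first order. By (iv), the best set of the same volume is worth multiplying the sample size by $e^{2R}$.

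*Remark 1.* Any profile lies above the one that jumps from $1$ to $g(s)$ at $s$. Hence $C(g)\le R$ implies

$$\frac1{s+g(s)}\ge\frac{e^{-2R}}{1+s}\quad\text{for all }s. \tag{5}$$

For instance, knowing all the signs of the loadings cannot guarantee better than half the sine achieved by PCA. Equality in (5) can be arranged at any one value of $s$. For $R>0$ it cannot hold at all values together, since the target $(1-\varepsilon)/(1+s)$ has infinite cost for each $\varepsilon\in(0,1)$.

## 3. Attainable limits under the generalized spiked covariance model

### 3.1. Angles between principal component spaces

We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order. The letter $c$ denotes constants that do not depend on $d$.

Fix $1\le m\le n$ and let $X=U\Lambda^{1/2}Z$, with $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ in nonincreasing order. We use the conditions of [3] in the boundary case, with the uniformity in $d$ made explicit.

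- **(c1)** The $n$ columns of $Z$ are independent and identically distributed. The entries of a column are uncorrelated, with mean zero, variance one and uniformly bounded fourth moments. After a permutation they are $\rho$-mixing, uniformly in $d$. The joint law of the first $m$ entries does not depend on $d$.
- **(c2)** $\lambda_i=\sigma_i^2d$ with $\sigma_i>0$ for $i\le m$. Also $d^{-1}\sum_{i>m}\lambda_i\to\tau^2>0$ and $d^{-2}\sum_{i>m}\lambda_i^2\to0$.

Let $U_m$ consist of the first $m$ columns of $U$, and write

$$x=\frac X{\tau\sqrt d}=Uy=U_mw'+\Xi,\qquad y=\begin{pmatrix}w'\\ \xi\end{pmatrix},\qquad\Omega=w'w.$$

The $n\times m$ matrix $w$ is $\mathbf W/\tau$ in the notation of [3]. We have $U_m'\Xi=0$ and $\Xi'\Xi=\xi'\xi$. Lemma 1 of [3], applied with sample size $kn$, shows that any fixed number $k$ of independent copies of $\xi$ satisfy

$$[\xi_1,\dots,\xi_k]'[\xi_1,\dots,\xi_k]\to I_{kn}\quad\text{in probability}. \tag{6}$$

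The fourth moment and mixing conditions enter only through (6).

An *estimator* is a sequence of Borel maps $x\mapsto\Pi(x)$ into the orthogonal projections of rank $m$. It may depend on $\Lambda$ and on the law of $Z$. Let $\ell$ denote either the largest eigenvalue or the average eigenvalue of an $m\times m$ matrix, and define

$$L=\ell\big(U_m'(I-\Pi)U_m\big).$$

The two choices give $\rho_g^2$ and $\rho_s^2/m$, where $\rho_g$ and $\rho_s$ are the gap and Euclidean sine metrics of [3]. All results hold for either choice.

Suppose $\Omega$ is nonsingular. Since $x'x=ww'+I+o_P(1)$, the sample PC projection $\hat\Pi$ is asymptotically the projection onto the columns of $xw$. This gives the limit of [3, Section 3.3] in the form

$$U_m'(I-\hat\Pi)U_m=(I+\Omega)^{-1}+o_P(1). \tag{7}$$

We define the scalar $S$ by $1/(1+S)=\ell((I+\Omega)^{-1})$, the limiting loss of PCA. When $m=1$, $S=\Omega$.

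**Theorem 2.** *Assume (c1) and (c2), and take any estimator and any prior set of rate $R$. There are a right-continuous profile $g$ with $mC(g)\le R$, and matrices $U_d\in A_d$ along a subsequence, such that under $U_d$*

$$(\Omega,L)\Longrightarrow(\Omega,L_\infty),\qquad L_\infty\ge\frac1{\|\Omega\|+g(\|\Omega\|)}\quad\text{almost surely}.$$

For the exact characterization we add a support condition. It holds whenever the first $m$ scores have an everywhere positive joint density.

- **(c3)** $\Omega$ is almost surely nonsingular, and $\mathsf P(aI\prec\Omega\prec bI)>0$ whenever $0<a<b$.

**Theorem 3.** *Assume (c1)–(c3), and let $h$ be a target. There exist an estimator and a prior set of rate $R$ with*

$$\sup_{U\in A_d}\mathsf P_U\big(L>h(S)+\varepsilon\big)\to0\quad\text{for every }\varepsilon>0 \tag{8}$$

*if and only if $R\ge mC(g_h)$.*

The price $mC(g_h)$ does not depend on the tail eigenvalues or on the distribution of the scores. As in Remark 1, no prior set of finite rate allows the loss of PCA to be reduced by a constant factor with probability tending to one.

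*Remark 2.* For $m\ge2$, Theorem 3 settles guarantees of the form (8). It does not determine the least mean error, for which we prove only the comparison in Section 4. The estimators that attain the bound search exponentially large dictionaries. They establish sharpness and are not proposed for computation.

We need one distributional fact. Let $\mathbb V_p$ be the set of $d\times p$ matrices with orthonormal columns, and let $\nu$ be the uniform law on it. Fix $p$, $q$ and $H\in\mathbb V_q$. If $V$ is uniform on $\mathbb V_p$, then for large $d$ the matrix $a=V'H$ has density

$$c_d\det(I-aa')^{(d-p-q-1)/2}\quad\text{on }\{\|a\|<1\},\qquad1\le c_d\le d^c; \tag{9}$$

see [19, Chapter 7]. For a $d\times q$ matrix $z$ of full rank, put

$$H(z)=z(z'z)^{-1/2},\qquad\Delta(z,V)=\frac{\det(z'(I-VV')z)}{\det(z'z)}.$$

Then $\Delta(z,V)=\det(I-aa')$ with $a=V'H(z)$. It follows from (9) that

$$\nu\{V:\Delta(z,V)\le t\}\le d^c\,t^{(d-c)/2},\qquad0<t\le1. \tag{10}$$

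We also record the cost of a step profile. If $g$ jumps from $\gamma_{j-1}$ to $\gamma_j$ at $s_j$, for $j=1,\dots,k$ with $\gamma_0=1$, then

$$C(g)=\frac12\sum_{j=1}^k\log\frac{s_j+\gamma_j}{s_j+\gamma_{j-1}}. \tag{11}$$

### 3.2. The lower bound

Call a sequence of sets *negligible* if $d^{-1}$ times the logarithm of its measure tends to $-\infty$. A *list procedure* is a randomized map from $d\times m$ matrices to finite sets of such matrices. The letter $G$, with or without an index, denotes a matrix of independent standard normal entries.

The next lemma turns occasional success in the general model into almost certain success of a short list under Gaussian noise. Its proof is in Appendix A.

**Lemma 1.** *Assume (c1) and (c2). Fix an estimator and numbers $s,D,p,\varepsilon>0$. There are negligible sets $N_d\subset O(d)$ and list procedures $\mathcal L$, with at most $e^{\varepsilon d}$ entries for large $d$, that have the following property. Uniformly over all $U\notin N_d$ such that*

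$$\mathsf P_U(\|\Omega\|\le s,\ L\le D)\ge p,$$

*the list $\mathcal L\big(\sqrt{(s+\varepsilon)d}\,U_m+G\big)$ contains, with probability tending to one, a matrix $\tilde V$ with $|U_m-\tilde V|^2\le m(D+\varepsilon)$.*

**Proposition 1.** *Assume (c1) and (c2). Fix an estimator, $p>0$, $0=s_0<s_1<\dots<s_k$, $D_0=1$ and $D_1,\dots,D_k>0$. Let $A^*_d$ be the set of $U$ with $\mathsf P_U(\|\Omega\|\le s_j,\ L\le D_j)\ge p$ for all $j\ge1$. Then*

$$\limsup_{d\to\infty}\frac2{md}\log\mu(A_d^*)\le\log D_k+\sum_{j=1}^k\log\{1+(s_j-s_{j-1})D_{j-1}\}.$$

*Proof.* Fix $\varepsilon\in(0,1)$ and apply Lemma 1 to each pair $(s_j,D_j)$. Let $\mathcal B_d$ be the set of $V\in\mathbb V_m$ at which each of the $k$ procedures succeeds with probability at least $1-1/(4k)$. Apart from a negligible set, $U\in A_d^*$ implies $U_m\in\mathcal B_d$ for large $d$. It therefore suffices to bound $\nu(\mathcal B_d)$.

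Put $t_1=s_1+\varepsilon$ and $t_j=s_j-s_{j-1}$ for $j\ge2$. Draw $V\sim\nu$ and set $\zeta_j=\sqrt{t_jd}\,V+G_j$, with independent $G_j$. The matrix

$$(s_j+\varepsilon)^{-1/2}\sum_{i\le j}\sqrt{t_i}\,\zeta_i$$

equals $\sqrt{(s_j+\varepsilon)d}\,V$ plus standard Gaussian noise. Let $\mathcal L_j$ be the output of the $j$th procedure on this matrix, and let $\mathcal L_0=\{0\}$. Given $V\in\mathcal B_d$, for large $d$, the following hold together with probability at least $1/2$:

- (a) $|G_j|^2\ge(1-\varepsilon)md$ for each $j$;
- (b) for each $j$, some $\tilde V\in\mathcal L_{j-1}$ has $|\zeta_j-\sqrt{t_jd}\,\tilde V|^2\le md\,b_j$, where $b_j=1+t_j(D_{j-1}+\varepsilon)+\varepsilon$;
- (c) some $\tilde V\in\mathcal L_k$ has $|V-\tilde V|^2\le m(D_k+\varepsilon)$.

For (b), use the entry of $\mathcal L_{j-1}$ nearest to $V$, which is independent of $G_j$.

We now bound the probability of (a)–(c) from above, conditionally on the internal randomness of the procedures. On (a), the density of $(\zeta_1,\dots,\zeta_k,V)$ with respect to Lebesgue measure times $\nu$ is at most $(2\pi e^{1-\varepsilon})^{-kmd/2}$.

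For fixed $\tilde V$, choose $H\in\mathbb V_m$ whose span contains its columns. If $|V-\tilde V|^2\le mD$, then $\mathrm{tr}\,V'(I-HH')V\le mD$. The arithmetic–geometric mean inequality gives $\Delta(H,V)\le D^m$. By (10), such $V$ have measure at most $D^{md/2}e^{o(d)}$. Also, a ball of squared radius $md\,b_j$ in $\mathbb R^{md}$ has volume at most $(2\pi eb_j)^{md/2}$.

The list $\mathcal L_j$ depends only on $\zeta_1,\dots,\zeta_j$. Integrating first over $V$ and then over $\zeta_k,\dots,\zeta_1$, we obtain

$$\tfrac12\nu(\mathcal B_d)\le e^{k\varepsilon d+km\varepsilon d/2+o(d)}\Big\{(D_k+\varepsilon)\prod_{j=1}^kb_j\Big\}^{md/2}.$$

Letting $d\to\infty$ and then $\varepsilon\to0$ gives the result. □

*Proof of Theorem 2.* Let $\pi_U$ be the law of $(\Omega,L)$ under $U$. The first marginal is fixed and $L\in[0,1]$, so these laws lie in a weakly compact set. That set contains a law $\pi$ such that every neighborhood $\mathcal N$ of $\pi$ satisfies

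$$\limsup_{d\to\infty}d^{-1}\log\mu\{U\in A_d:\pi_U\in\mathcal N\}\ge-R. \tag{12}$$

Otherwise a finite subcover would contradict the rate of $A_d$. In particular, $\pi_{U_d}\to\pi$ for some $U_d\in A_d$ along a subsequence.

Let $\Gamma$ be the set of rational pairs $(s,\gamma)$ with $s>0$, $\gamma>1$ and

$$\pi\{\|\Omega\|<s,\ L<1/(s+\gamma)\}>0. \tag{13}$$

Take points $(s_j,\gamma_j)\in\Gamma$, $j=1,\dots,k$, strictly increasing in both coordinates. The events in (13) are open. For small $p$, the laws that give each of these $k$ events mass greater than $p$ therefore form a neighborhood of $\pi$. Apply (12) and Proposition 1 with $D_j=1/(s_j+\gamma_j)$ and $\gamma_0=1$. Since

$$1+(s_j-s_{j-1})D_{j-1}=\frac{s_j+\gamma_{j-1}}{s_{j-1}+\gamma_{j-1}},$$

we get

$$-\frac{2R}m\le\sum_{j=1}^k\log\frac{s_j+\gamma_{j-1}}{s_j+\gamma_j}.$$

By (11), the corresponding step profile has cost at most $R/m$.

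The function $s\mapsto\max\{1,\sup\{\gamma:(t,\gamma)\in\Gamma,\ t\le s\}\}$ is an increasing limit of such step profiles. By monotone convergence its cost is at most $R/m$, which also forces it to be finite everywhere. Let $g$ be its right-continuous version.

Suppose $L<1/(\|\Omega\|+g(\|\Omega\|))$. By right-continuity there are rationals $s>\|\Omega\|$ and $\gamma>g(s)$ with $L<1/(s+\gamma)$. Then $(s,\gamma)\notin\Gamma$, so $(\Omega,L)$ lies in one of countably many $\pi$-null sets. □

### 3.3. Estimators that attain the bound

**Proposition 2.** *Assume (c1) and (c2), and let $\Omega$ be almost surely nonsingular. Take $m\times m$ matrices $I=K_0\succ K_1\succ\dots\succ K_k\succ0$ and numbers $r_j$ with $0\le2r_j<\log(\det K_{j-1}/\det K_j)$. Let $J=J(\Omega)$ be the largest integer in $\{0,\dots,k\}$ such that*

$$2r_j<\log\frac{\det(I+\Omega K_{j-1})}{\det(I+\Omega K_j)}\quad\text{for all }1\le j\le J. \tag{14}$$

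*There are an estimator and a prior set of rate $-\frac12\log\det K_k-\sum_jr_j$ on which, uniformly,*

$$L\le\ell\big((\Omega+K_J^{-1})^{-1}\big)+o_P(1). \tag{15}$$

*Proof.* Put $B_j=(K_{j-1}-K_j)^{1/2}$ and $\eta=d^{-1/4}$. For each $j$, independently draw a dictionary of $\lceil e^{dr_j}\rceil$ independent uniform elements of $\mathbb V_m$.

*The estimator.* Start from $x_0=x$. At stage $j$, look in the $j$th dictionary for an entry $\hat V_j$ with

$$\Delta(x_{j-1},\hat V_j)\le e^{-2r_j-\eta}. \tag{16}$$

If there is one, take the first and set $x_j=(I-\hat V_j\hat V_j')x_{j-1}$. Stop if there is none, or if $x_{j-1}$ is rank deficient. Let $\hat J$ be the number of completed stages. If $\hat J=0$, use PCA. Otherwise put $K=K_{\hat J}$ and

$$M=\sum_{j\le\hat J}\hat V_jB_j,\qquad\hat w=x'M(I-K)^{-1},\qquad\tilde U=M+(x-M\hat w')\hat w(\hat w'\hat w+K^{-1})^{-1}.$$

Let $\Pi$ project onto an $m$-dimensional space containing the columns of $\tilde U$.

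*Fitting selections.* Select one index in each dictionary, and let $V=[V_1,\dots,V_k]$ collect the selected entries. The selection *fits* $U$ if

$$|V'V-I|\le\eta\quad\text{and}\quad|U_m'V-[B_1,\dots,B_k]|\le\eta.$$

By invariance, the probability $p_d$ of this event is the same for all $U$, so we may compute it with $U$ random. With probability tending to one, $|V'V-I|\le d^{-3/8}$. Apply (9) to $U_m'H(V)$ and use $I-\sum_jB_j^2=K_k$. This gives

$$p_d\ge(\det K_k)^{d/2}e^{-o(d)}.$$

Now fix $U$ and condition on a given selection fitting it. The estimates below are uniform in $U$ and in the selection. The conditional law of $V$ is invariant under rotations that fix $U_m$, and $V$ is independent of $x$. Hence $V'\Xi=o_P(1)$. With $Q_j=U_m-\sum_{i\le j}V_iB_i$, we have

$$Q_j'Q_j=K_j+O(\eta),\qquad V_j'Q_{j-1}=B_j+O(\eta),\qquad Q_j'\Xi=o_P(1).$$

*The loss.* By induction, the residuals formed with $V_1,\dots,V_j$ are $x_j=Q_jw'+\Xi+o_P(1)$. Thus $x_j'x_j=I+wK_jw'+o_P(1)$, and

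$$\Delta(x_{j-1},V_j)=\frac{\det(I+\Omega K_j)}{\det(I+\Omega K_{j-1})}+o_P(1).$$

The unselected entries are independent of these residuals. By (10), the probability that one of them passes (16) at stage $j$ is at most

$$\lceil e^{dr_j}\rceil\,d^c\,e^{-(2r_j+\eta)(d-c)/2}\to0.$$

So, with probability tending to one, $\hat J\ge J$ and $\hat V_j=V_j$ for all $j\le\hat J$.

When $\hat J\ge1$, it follows that $\hat w=w+o_P(1)$ and

$$U_m-\tilde U=(Q_{\hat J}K^{-1}-\Xi w)(\Omega+K^{-1})^{-1}+o_P(1).$$

Consequently,

$$U_m'(I-\Pi)U_m\preceq(U_m-\tilde U)'(U_m-\tilde U)=(\Omega+K^{-1})^{-1}+o_P(1).$$

When $\hat J=0$, use (7). Since $K_{\hat J}\preceq K_J$, (15) holds under the conditional law.

*The volume.* Suppose a second selection also fits $U$, and first differs from ours at stage $j$. Its entry $V^*$ at that stage satisfies $V^{*\prime}Q_{j-1}=B_j+O(\eta)$, so

$$\Delta(Q_{j-1},V^*)=\det K_j/\det K_{j-1}+O(\eta).$$

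By (10) and the assumed bound on $r_j$, the conditional probability that such an entry exists tends to zero.

Choose $\varepsilon_d\to0$ so that (15), with $\varepsilon_d$ in place of $o_P(1)$, fails with conditional probability at most $\varepsilon_d^2$. Given the dictionaries, let $A_d$ be the set of $U$ at which it fails with probability at most $\varepsilon_d$. By Markov's inequality, conditionally on a selection fitting $U$, the probability that $U\in A_d$ and no other selection fits tends to one. The events that a given selection is the only fit are disjoint. Summing over selections and integrating over $U$ gives

$$\mathsf E\,\mu(A_d)\ge(1-o(1))\,p_d\,e^{d\sum_jr_j}.$$

For each $d$, fix dictionaries for which $\mu(A_d)$ is at least its expectation. □

The estimator uses the model only through $m$ and $\tau$. If $n>m$, then $\tau^2$ can be replaced in this proof by the smallest eigenvalue of $X'X/d$, which is consistent.

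*Proof of Theorem 3.* Suppose (8) holds, and take $g$ from Theorem 2. Let $0<a<b$. On the event $aI\prec\Omega\prec bI$ we have $h(S)\le h(a)$. By (c3), the closed event $\{\|\Omega\|\le b,\ L_\infty\le h(a)+\varepsilon\}$ has positive probability. Hence $h(a)+\varepsilon\ge1/(b+g(b))$. Letting $\varepsilon\downarrow0$ and $b\downarrow a$ gives $1/h(a)-a\le g(a)$. Therefore $g_h\le g$, and $mC(g_h)\le R$.

For the converse, note that for $t\ge1$,

$$m^{-1}\mathrm{tr}(\Omega+tI)^{-1}\le\ell\big((\Omega+tI)^{-1}\big)\le\frac1{S+t}. \tag{17}$$

The second inequality is an equality for the largest eigenvalue. For the average eigenvalue it is Jensen's inequality for the concave function $z\mapsto z/(1+(t-1)z)$, applied to the eigenvalues of $(I+\Omega)^{-1}$.

Take a left-continuous step profile $g$ as in (11), and apply Proposition 2 with

$$K_j=I/\gamma_j,\qquad r_j=\frac m2\log\frac{1+s_j/\gamma_{j-1}}{1+s_j/\gamma_j}.$$

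The resulting rate is $mC(g)$. The $j$th inequality in (14) becomes

$$\int_{\gamma_{j-1}}^{\gamma_j}m^{-1}\mathrm{tr}(\Omega+tI)^{-1}dt<\int_{\gamma_{j-1}}^{\gamma_j}\frac{dt}{s_j+t},$$

which holds by (17) whenever $S>s_j$. Then (15) and (17) give $L\le1/(S+g(S))+o_P(1)$. For $g\equiv1$ the same conclusion holds for PCA on all of $O(d)$.

The profile $g_h$ is left-continuous, so on $(0,\infty)$ it is an increasing limit of such step profiles. Each has cost at most $R/m$. Letting the approximation index grow sufficiently slowly with $d$ gives a prior set of rate $R$ on which $L\le1/(S+g_h(S))+o_P(1)$. This implies (8). □

## 4. Geometry of the best prior sets

For one spike, the optimal profile in Theorem 1(iii) corresponds to a single dictionary. The directions that fit it lie near the boundaries of about $e^{rd}$ spherical caps, where $r=\frac12\log\gamma-R$. The angular radius of each cap has sine $\gamma^{-1/2}$. When $S>a$, the data identify the correct cap, and the estimator shrinks toward its center. When $S<a$, it falls back on PCA. There is one cap if $n\le2$, and there are exponentially many if $n\ge3$.

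The threshold comes from the lower tail of $\chi^2_n$. Splitting one cap into $e^{rd}$ smaller ones of the same total volume gains an amount of order $r$. The probability of failing to identify the cap is of order $r^{n/2}$, which is smaller than the gain for small $r$ once $n\ge3$.

This comparison extends to several spikes. Call an estimator a *fixed-reference estimator* if its range lies in the span of the data and a nonrandom subspace $\mathcal V_d$ of fixed dimension. This class contains the estimators of [6], [7], [9] and [10] with a fixed number of references. Define $\mathcal M(R)$ by (3) for general $m$, and let $\mathcal M_0(R)$ be the same infimum restricted to this class.

**Theorem 4.** *Assume (c1) and (c2), and let the first $m$ scores be jointly Gaussian. If $n\ge\max(m,3)$ and $R>0$, then $\mathcal M(R)<\mathcal M_0(R)$.*

*Proof.* Let $\Pi_0$ project onto $\mathcal V_d$, and put $Q=(I-\Pi_0)U_m$. By (10), $\mu\{\det Q'Q\le t\}\le t^{d/2}e^{o(d)}$. Along a subsequence, a prior set of rate $R$ therefore contains matrices for which $Q'Q\to K$, with $K\preceq I$ and $\det K\ge e^{-2R}$.

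By (c2), $\mathsf E|\Pi_0\Xi|^2\le c\lambda_{m+1}/d\to0$. Hence $(I-\Pi_0)x=Qw'+\Xi+o_P(1)$ and $Q'\Xi=o_P(1)$. The residual of $U_m$ from the span of $x$ and $\mathcal V_d$ then has Gram matrix

$$K-Kw'(I+wKw')^{-1}wK+o_P(1)=(\Omega+K^{-1})^{-1}+o_P(1).$$

By monotonicity in $K$,

$$\mathcal M_0(R)\ge\mathcal M_*:=\min\big\{\mathsf E\,\ell((\Omega+K^{-1})^{-1}):\ 0\prec K\preceq I,\ \det K=e^{-2R}\big\}.$$

Let $K$ attain this minimum. For small $r>0$, apply Proposition 2 with $k=1$, $K_1=e^{-2r/m}K$ and $r_1=r$. The rate is $R$, so

$$\mathcal M(R)\le\mathsf E\,\ell((\Omega+K_1^{-1})^{-1})+\mathsf P(J=0).$$

We have $K_1^{-1}\succeq K^{-1}+(2r/m)I$. Each ordered eigenvalue $z$ of $(\Omega+K^{-1})^{-1}$ is thus replaced by at most $z/(1+2rz/m)\le z-rz^2/m$. So the first term is at most $\mathcal M_*-cr$, with $c>0$ independent of $r$.

Since $K\ne I$, there are a unit vector $v$ and $b\in(0,1)$, independent of $r$, with $K_1\preceq K\preceq I-bvv'$. If $J=0$, then

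$$2r\ge-\log\{1-b\,v'\Omega(I+\Omega)^{-1}v\}\ge\frac{b\,|wv|^2}{1+|w|^2}.$$

The vector $wv$ is a nondegenerate Gaussian vector in $\mathbb R^n$, and $\mathsf P(|w|^2>r^{-1/6})=o(r)$. Hence $\mathsf P(J=0)=O(r^{5n/12})+o(r)=o(r)$. Taking $r$ small completes the proof. □

## Appendix A. Reduction to Gaussian noise

We use two published inequalities.

*Brascamp–Lieb inequality for rotations* ([20, Proposition 9]). Let $P_i$ be the orthogonal projections onto subspaces $E_i\subset\mathbb R^N$, with $\sum_ic_iP_i\preceq I$. Let $O$ be Haar distributed on $SO(N)$, and let $f_i\ge0$ depend only on the restriction of $O$ to $E_i$. Then

$$\mathsf E\prod_if_i^{c_i/2}\le\prod_i(\mathsf Ef_i)^{c_i/2}. \tag{A.1}$$

For proper subspaces the same holds on $O(N)$, because each restriction has the same law on the two components of $O(N)$.

*Reverse hypercontractivity* ([21]). For independent standard Gaussian vectors $G_1,G_2$, Borel sets $F_1,F_2$ and $0<\varrho<1$,

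$$\mathsf P\big(G_1\in F_1,\ \varrho G_1+\sqrt{1-\varrho^2}\,G_2\in F_2\big)\ge\{\mathsf P(G_1\in F_1)\,\mathsf P(G_1\in F_2)\}^{1/(1-\varrho)}. \tag{A.2}$$

The idea of using (A.2) to handle a small success probability in a converse is from [22].

We first show that a small set of frames stays small on nearly all slices. The statement is in the spirit of the sampling theorem for subspheres in [23]. For $F\subset\mathbb V_n$, an $m\times n$ matrix $a$ with $\|a\|<1$, and $V\in\mathbb V_m$, put

$$q_{F,a}(V)=\mathsf P\{Va+Y(I-a'a)^{1/2}\in F\},$$

where $Y$ is a uniform $n$-frame orthogonal to $V$. This is the conditional probability that a uniform $H\in\mathbb V_n$ lies in $F$, given $V'H=a$.

**Lemma 2.** *Fix $b<1$ and $\delta>0$. The set $\{V:q_{F,a}(V)>e^{-\delta d}\}$ is negligible, uniformly over $\|a\|\le b$ and Borel sets $F$ with $\nu(F)\le e^{-2\delta d}\det(I-aa')^{d/2}$.*

*Proof.* Fix $k\ge2$. Let $V,H_1,\dots,H_k$ be independent and uniform, and write $\mathbf H=[H_1,\dots,H_k]$. The matrices $V'H_i$ are independent, with the density (9), which we call $\psi$. Given $V'H_i=a_i$ for all $i$, the conditional law of $\mathbf H$ is obtained from

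$$H_i=Va_i+Y_i(I-a_i'a_i)^{1/2}, \tag{A.3}$$

where $V$ is uniform and the $Y_i$ are conditionally independent. This law is weakly continuous in $(a_1,\dots,a_k)$.

Let $\mathcal O=\{\det\mathbf H'\mathbf H>1/d\}$. Given $\mathbf H\in\mathcal O$, the density of $V'\mathbf H$ is at most $d^c$, by (9) and a linear change of variables. For each open set $\mathcal A\subset\mathcal O$, Bayes' formula gives

$$\mathsf P(\mathbf H\in\mathcal A\mid a_1,\dots,a_k)\le d^c\,\nu^{\otimes k}(\mathcal A)\Big/\prod_i\psi(a_i)$$

for almost all $(a_i)$. The left side is lower semicontinuous in $(a_i)$, so the bound holds whenever all $\|a_i\|<1$. By outer regularity it extends to Borel sets $\mathcal A\subset\mathcal O$.

Take all $a_i=a$ and $\mathcal A=F^k\cap\mathcal O$. Since $\psi(a)\ge\det(I-aa')^{d/2}$,

$$\mathsf E\,q_{F,a}(V)^k\le d^ce^{-2k\delta d}+\mathsf P(\mathbf H\notin\mathcal O\mid a,\dots,a).$$

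Under (A.3), projecting away from $V$ shows that

$$\det\mathbf H'\mathbf H\ge\det(I-a'a)^k\prod_{i=2}^k\Delta([Y_1,\dots,Y_{i-1}],Y_i).$$

Off $\mathcal O$, one of the last $k-1$ factors is at most $cd^{-1/k}$. By (10) in dimension $d-m$, this has probability at most $\exp\{-d\log d/(3k)\}$ for large $d$. Markov's inequality now gives $\nu\{q_{F,a}>e^{-\delta d}\}\le e^{-k\delta d+o(d)}$, uniformly in $F$ and $a$. Since $k$ is arbitrary, the lemma follows. □

*Proof of Lemma 1.* Put $\varrho=\sqrt{s/(s+\varepsilon)}$ and $\delta=\varepsilon(1-\varrho)/40$. We take a fixed $\eta>0$ that is sufficiently small in terms of $m,n,s,D,\varepsilon$. Constants multiplying $\eta$ depend only on $m,n,s$.

*Step 1: localization.* Cover $\{w:\|w'w\|\le s\}$ by finitely many balls of radius $\eta$, with centers $w_0$ in that set. For each center put

$$\mathcal Y=\{y:|w-w_0|\le\eta,\ |\xi'\xi-I|\le\eta\}.$$

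By (6), there is $p_0>0$ such that, for large $d$, every $U$ satisfying the hypothesis has a center with

$$\mathsf P_U\big(y\in\mathcal Y,\ |(I-\Pi)U_m|^2\le mD\big)\ge2p_0. \tag{A.4}$$

We may take unions of lists and of negligible sets over the centers. So we fix $w_0$ and treat the matrices $U$ that satisfy (A.4).

Let

$$T_0=(I+w_0w_0')^{1/2},\qquad a_0=w_0'T_0^{-1},\qquad\beta=\log\det T_0,$$

so that $\det(I-a_0a_0')=e^{-2\beta}$. Write $T(y)=(y'y)^{1/2}$, and let $a(y)$ consist of the first $m$ rows of $H(y)$. On $\mathcal Y$ we have $|a(y)-a_0|\le c_1\eta$. For small $\eta$, the norm $\|a(y)\|$ is then bounded away from one, and

$$\det(I-a(y)a(y)')^{d/2}\ge e^{-(\beta+\delta)d}. \tag{A.5}$$

Take an $\eta$-net of $\mathbb V_m$ with at most $(1+2\sqrt m/\eta)^{md}$ points. For a net point $\theta$ and $y\in\mathcal Y$, define

$$F(\theta,y)=\Big\{H\in\mathbb V_n:\ |\theta'H-a_0|\le(c_1+1)\eta,\ \ \big|\{I-\Pi(HT(y))\}\theta\big|\le\sqrt{mD}+\eta\Big\}.$$

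Note that $x=UH(y)T(y)$. If $|\theta-U_m|\le\eta$, the event in (A.4) therefore implies $UH(y)\in F(\theta,y)$. Call $y\in\mathcal Y$ *thin for* $\theta$ if $\nu(F(\theta,y))\le e^{-(\beta+3\delta)d}$, and *thick* otherwise.

*Step 2: thin sets rarely account for success.* Let

$$N(\theta)=\big\{U:\ \mathsf P\big(y\text{ is thin for }\theta,\ UH(y)\in F(\theta,y)\big)\ge p_0\big\}.$$

Fix $k$ and take independent copies $y_1,\dots,y_k$ of $y$. Let $P_i$ project onto the columns of $\xi_i$. By (6), $\sum_iP_i\preceq2I$ with probability tending to one. For $U\in N(\theta)$ and large $d$, this inequality and all $k$ copies of the event defining $N(\theta)$ hold together with probability at least $p_0^k/2$. By Fubini's theorem,

$$\tfrac12p_0^k\,\mu(N(\theta))\le\sup\ \mu\{U:UH(y_i)\in F(\theta,y_i)\text{ for all }i\}, \tag{A.6}$$

where the supremum is over thin $y_1,\dots,y_k$ with $\sum_iP_i\preceq2I$.

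Fix such a tuple, and let $U$ be Haar distributed. Given $U_m=V$, write $U=[V,V_\perp O]$ with $O$ Haar on $O(d-m)$. The $i$th event in (A.6) depends only on the restriction of $O$ to the range of $P_i$. Its conditional probability is $q_i(V)=q_{F(\theta,y_i),a(y_i)}(V)$. By (A.1) with $c_i=1/2$, the intersection has conditional probability at most $\prod_iq_i(V)^{1/4}$.

By (A.5) and Lemma 2, all $q_i(V)$ are at most $e^{-\delta d}$ outside a uniformly negligible set. Hence $\mu(N(\theta))\le e^{-k\delta d/4+o(d)}$, uniformly in $\theta$. The size of the net does not depend on $k$, and $k$ is arbitrary. So $N_d=\bigcup_\theta N(\theta)$ is negligible.

From now on let $U\notin N_d$ satisfy (A.4), and let $\theta$ be a net point within $\eta$ of $U_m$. Then

$$\mathsf P(y\text{ is thick for }\theta)\ge p_0. \tag{A.7}$$

*Step 3: thick sets have appreciable Gaussian measure.* Fix a thick $y$. Let $\phi_0$ be the density of the $d\times n$ matrix $GT_0$, and let $\phi_1$ be the density of $\sqrt d\,U_mw_0'+G$. Write $\bar z=zT_0^{-1}$ and consider

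$$\mathcal Z_y=\{z:\ H(\bar z)\in F(\theta,y),\ |\bar z'\bar z/d-I|\le\eta\}.$$

The frame $H(G)$ is uniform and independent of $G'G$. So $\int_{\mathcal Z_y}\phi_0\ge\frac12e^{-(\beta+3\delta)d}$ for large $d$.

On $\mathcal Z_y$ we have $|\bar z|^2/d=n+O(\eta)$ and $U_m'\bar z/\sqrt d=a_0+O(\eta)$. It follows that

$$d^{-1}|z-\sqrt d\,U_mw_0'|^2=\mathrm{tr}\,T_0^2-2\,\mathrm{tr}(w_0a_0T_0)+|w_0|^2+O(\eta)=n+O(\eta).$$

Therefore, on $\mathcal Z_y$,

$$\log\frac{\phi_1(z)}{\phi_0(z)}=\beta d+\tfrac12|\bar z|^2-\tfrac12|z-\sqrt d\,U_mw_0'|^2\ge(\beta-\delta)d.$$

For large $d$ this gives

$$\mathsf P(\sqrt d\,U_mw_0'+G\in\mathcal Z_y)\ge e^{-5\delta d}. \tag{A.8}$$

*Step 4: the list.* Multiply the observed matrix $\sqrt{(s+\varepsilon)d}\,U_m+G$ on the right by $w_0'/\sqrt{s+\varepsilon}$. The rows of the resulting noise have covariance at most $\varrho^2I_n$. Adding independent Gaussian noise, we obtain

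$$z^\circ=\sqrt d\,U_mw_0'+\varrho G_1.$$

Perform $\lceil e^{\varepsilon d/2}\rceil$ independent trials. In each, draw $y$ from its law, draw a fresh $G_2$, set $z=z^\circ+\sqrt{1-\varrho^2}\,G_2$, and record the projection

$$\Pi\big(H(zT_0^{-1})\,T(y)\big).$$

This procedure involves neither $U$ nor $\theta$. Call a trial successful if $y$ is thick and $z\in\mathcal Z_y$.

For a thick $y$, call $G_1$ *bad* if $\mathsf P(z\in\mathcal Z_y\mid G_1)<e^{-\varepsilon d/4}$, and let $b_y$ be the probability of this event. By (A.2) and (A.8),

$$b_y\,e^{-\varepsilon d/4}\ge(b_y\,e^{-5\delta d})^{1/(1-\varrho)},\qquad\text{so}\qquad b_y^{\varrho/(1-\varrho)}\le e^{-\varepsilon d/8}.$$

Thus $b_y\to0$ uniformly. Combine this with (A.7), Fubini's theorem and Markov's inequality. With probability tending to one over $G_1$, the thick $y$ for which $G_1$ is not bad have probability at least $p_0/2$. Each trial then succeeds with conditional probability at least $\frac12p_0e^{-\varepsilon d/4}$. Hence some trial succeeds with probability tending to one.

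A successful trial records a projection with $|(I-\Pi)U_m|\le\sqrt{mD}+2\eta$. For each recorded $\Pi$, place in the list an $\eta$-net of $\{\tilde V:\Pi\tilde V=\tilde V,\ |\tilde V|\le\sqrt m\}$. This ball has dimension $m^2$, so the net has bounded size. The whole list has at most $e^{\varepsilon d}$ entries for large $d$. After a success, one entry is within $\sqrt{mD}+3\eta\le\sqrt{m(D+\varepsilon)}$ of $U_m$. □

## Appendix B. Derivation of the single spike formulas

*Proof of Theorem 1.* (i) Sufficiency follows from Theorem 3. For necessity, take $g$ from Theorem 2, fix $s>0$ and put $t=1/(s+g(s))$. Then

$$\mathsf P(S<s)\le\mathsf P(L_\infty>t)\le\mathsf P(h(S)\ge t).$$

If $h(s)<t$, left-continuity gives $s'<s$ with $h(s')<t$. The right side is then at most $\mathsf P(S<s')$, a contradiction. So $h(s)\ge1/(s+g(s))$ for all $s>0$, and $g_h\le g$.

(ii) The first law corresponds to $h(s)=1/\{1+\kappa\mathcal T(s/\kappa)\}$, where $\mathcal T$ maps quantiles of $\chi_n^2$ to those of $\chi^2_N$. The tail $\mathsf P(\chi^2_n>t)$ is asymptotically a constant times $t^{n/2-1}e^{-t/2}$. Hence $\mathcal T(t)\le t+N\log t$ for large $t$. Thus $g_h(s)=O(\log s)$, and the integral (2) converges. For the second law, $g_h(s)=1+(\kappa'/\kappa-1)s$, and the integral diverges.

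(iii) By Theorems 2 and 3, $\mathcal M(R)$ is the infimum of $\mathsf E(S+g(S))^{-1}$ over profiles with $C(g)\le R$. The profile $g^*$ that jumps from $1$ to $\gamma=e^{2R}(1+a)-a$ at $a$ has cost $R$.

The right side of (4) is a weighted average of $f$ over $(a,\infty)$; call it $f_0$. If $n\le2$, then $f$ is strictly decreasing, and we take $a=0$. If $n\ge3$, then $f$ is strictly unimodal with $f(0)=0$. In this case $f(a)-f_0$ is negative at $a=0$ and positive at the mode $\kappa(n-2)$, and we take any root in between. In both cases there is $b>a$ such that $f>f_0$ on $(a,b)$ and $f<f_0$ on $(0,a)\cup(b,\infty)$.

Put $q_g(t)=\inf\{s:g(s)>t\}\in[0,\infty]$ and

$$\Psi(q,t)=\int_q^\infty\frac{f(s)-f_0}{(s+t)^2}\,ds.$$

For a profile of finite cost, Fubini's theorem gives

$$\mathsf E\Big[\frac1{1+S}-\frac1{S+g(S)}\Big]-2f_0\,C(g)=\int_1^\infty\Psi(q_g(t),t)\,dt. \tag{B.1}$$

As a function of $q$, $\Psi$ strictly increases on $[0,a]$, strictly decreases on $[a,b]$, and strictly increases to $0$ on $[b,\infty]$. Moreover,

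$$(b+t)^2\,\Psi(a,t)=\int_a^\infty(f(s)-f_0)\Big(\frac{b+t}{s+t}\Big)^2ds$$

is strictly decreasing in $t$, because the ratio decreases in $t$ for $s<b$ and increases for $s>b$. It vanishes at $t=\gamma$, by the definition of $f_0$.

Hence $\Psi(\cdot,t)$ has the unique maximizer $a$ when $t<\gamma$, and $\infty$ when $t>\gamma$. So $g^*$ is the unique maximizer of (B.1), up to null sets. Since $f_0>0$ and $C(g^*)=R$, it is also the unique solution of the constrained problem. In particular, the root of (4) in $(0,\kappa(n-2))$ is unique.

(iv) By (5) and Jensen's inequality, $\mathcal M(R)\ge e^{-2R}/(1+\kappa n)$. The one-step profile of cost $R$ with its jump at $a=(1-\varepsilon)\kappa n$ gives

$$\mathcal M(R)\le\mathsf P(S\le a)+\frac{e^{-2R}}{1+a}.$$

The probability is exponentially small in $n$. Let $n\to\infty$ and then $\varepsilon\to0$. □
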